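\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\Comb}{\textsf{cComb}}
\newcommand{\Unit}{\tilde{\mathbf{1}}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\para}[1]{\par\smallskip\noindent$\blacktriangleright$~\emph{#1}}

\title{\textbf{Combining With the Cloud: Tight Bounds for\\
Resource-Bounded Algorithms on Fat-Links\\ Networks and Uniform Wheels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Afek, Giladi and Patt-Shamir, $n$ processors are connected to
each other and to a passive cloud storage node. Their task is to store the
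product of their $s$-bit inputs under an associative operator. Let $Z$ be the
time the slowest processor needs to upload one operand. The known upper bounds
are $O(Z\log n)$ on the wheel and, for commutative operators, $O(Z\log^2 n)$ on
networks with fat local links. The known lower bound is $\Omega(Z)$.

We determine how far these upper bounds can be improved by \emph{bounded}
algorithms, whose program length and number of calls to the operator are at
most $2^{s/40}$. Such algorithms may be randomized, may code their messages
arbitrarily, and may be tailored to the network and the operator. For every
large $s$ we give one non-explicit commutative operator that is hard on all
networks with $n\le 2^{s/100}$ at once. On sufficiently long uniform wheels
with narrow cloud links it forces $\Omega(Z\log n)$ rounds, so the logarithmic
factor cannot be pipelined away. On \emph{every} connected fat-links network it
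forces $\Omega(Z+\Lambda)$ rounds, where $\Lambda$ is a combinatorial parameter
of the network. We also give a schedule, computable in polynomial time, that
combines any commutative operator on such a network in $O(Z+\Lambda)$ rounds.
Since $\Lambda=O(Z\log n)$, exactly one of the two logarithmic factors can be
removed in the worst case.
\end{abstract}

\section{Introduction}

Cloud storage is close to almost every machine on the Internet, so a
distributed system can use it as a shortcut between distant processors. Afek,
Giladi and Patt-Shamir~\cite{AGP} formalized this idea as the \emph{computing
with the cloud} (CWC) model. Their central task is \emph{combining}: every
processor holds an $s$-bit value, and the product of these values under an
associative operator must be written to the cloud. The cloud only stores data,
so every multiplication has to be done by a processor.

Their opening example is a wheel. The $n$ processors form a ring with links of
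bandwidth $n$, each has a cloud link of bandwidth $\sqrt n$, and $s=n$.
Uploading one operand takes $\Theta(n^{1/4})$ rounds. Vector addition takes
$O(n^{1/4})$ rounds as well, because the coordinates can be pipelined through a
computation tree. For a general operator, the algorithm of~\cite{AGP} completes
each level of the tree before it starts the next, and takes
$O(n^{1/4}\log n)$ rounds. Most processors are idle in the upper levels. Could
they be used, with coded messages or speculative multiplications, to overlap
the levels?

We show that there is a commutative operator for which they cannot, unless the
program length or the number of multiplications is exponential in $s$. On this
wheel the operator requires $\Omega(n^{1/4}\log n)$ rounds. The argument works
in any topology. For networks with fat links we match it with an algorithm,
network by network, up to a constant factor.

\subsection{Model Specification}

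A CWC network has a set $V$ of $n\ge2$ processing nodes and one cloud node.
The \emph{local links} form a graph $G_p$ on $V$, which we assume to be
connected. Node $v$ has a \emph{cloud link} of bandwidth $b(v)\ge0$, where $0$
means that there is no link. We write $b(A)=\sum_{v\in A}b(v)$ and assume
$b(V)>0$. Links are symmetric, and bandwidths are integers of value at most
$2^s$. The network is known in advance. Logarithms are to base $2$.

In each round $t=1,2,\dots$, a node receives what was sent to it in the previous
round, computes, and sends messages. On its cloud link it may issue one request
to read or write at most $b(v)$ consecutive bits of a file. A location that is
being written may not be accessed by another request in the same round. A link
of bandwidth $w$ delivers at most $w$ bits per round. Counting silence and short
messages, this leaves at most $4^w$ possibilities. As in~\cite{AGP}, file names
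and addresses are not a free channel: the request made in a given round on a
link of bandwidth $w$ must be describable by $O(w)$ bits. All addresses in our
algorithm are fixed in advance.

An algorithm is a program in a fixed programming language. Every node runs it
with its own name and input, and with shared random bits. The program can
\emph{call} the operator on any two $s$-bit strings.

\begin{definition}\label{def-bounded}
Let $q=\lfloor 2^{s/40}\rfloor$. An algorithm is \textbf{bounded} if its program
has at most $q$ bits, and in every execution the nodes together make at most $q$
calls to the operator.
\end{definition}

\noindent\textbf{Discussion.}
Local time and memory are otherwise unlimited. The program may depend on both
the network and the operator, and messages need not be operands or parts of
operands. For large $s$ and $n\le2^{s/100}$, the general combining algorithms
of~\cite{AGP} are bounded, and so is ours. Still, boundedness restricts the
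model of~\cite{AGP}, which allows arbitrary local computation. Our operator is
easy without some such restriction (see the remark that ends
Sec.~\ref{sec-tight}), and we do not settle the unrestricted case.

\subsection{Problems Considered and Main Results}

In the \Comb{} problem, node $v$ has an input $S_v\in\{0,1\}^s$, and $\otimes$
is an associative operator on $\{0,1\}^s$ with unit $\Unit$. An algorithm
solves \Comb{} in $T$ rounds if, for every input and with probability at least
$1/2$, a designated cloud file holds $\bigotimes_v S_v$ after round $T$.

A network has \emph{fat links} if all local links have bandwidth at least $s$.
In a \emph{uniform wheel}, $G_p$ is a ring, local links have bandwidth $b_\ell$,
and cloud links have bandwidth $b_c$. The bounds of~\cite{AGP} use a parameter
$Z_{\max}$, which is, up to a constant factor, the largest time any node needs
to write $s$ bits with the help of the others. They are $O(Z_{\max}\log^2n)$ for
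commutative operators with fat links, $O(Z_{\max}\log n)$ for wheels, and
$\Omega(Z_{\max})$ for both \cite[Theorems 3.15, 4.6, 3.17 and 4.10]{AGP}. In
general networks the upper bound is $O(T_s\log n)$, where $T_s$ is the time for
all nodes to write, or read, $s$ bits each \cite[Theorem 3.1]{AGP}.

For every sufficiently large $s$ we prove the existence of one commutative
operator $\otimes_s$. The lower bounds below are for this operator, for bounded
algorithms, and for $n\le2^{s/100}$.

\begin{itemize}
\item \emph{Every fat-links network.} We define the \emph{merging time}
$\Lambda$ of a network. Any commutative operator can be combined in
$O(Z_{\max}+\Lambda)$ rounds (Theorem~\ref{thm-ub}), and $\otimes_s$ requires
$\Omega(Z_{\max}+\Lambda)$ rounds (Theorem~\ref{thm-fat}). The gap of
$O(\log^2n)$ thus becomes a constant on each network.
\item \emph{The worst case for fat links.} The upper bound is always
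$O(\lceil Z_{\max}\rceil\log n)$ (Cor.~\ref{cor-log}), and wheels with fat links
show that this is tight.
\item \emph{Uniform wheels.} If $b_c\le\min\{b_\ell,s\}$ and $n\ge s/b_c$, then
$\otimes_s$ requires $\Omega(Z_{\max}\log n)$ rounds
(Theorem~\ref{thm-wheel}). So bounded algorithms cannot improve on the wheel
bound of~\cite{AGP}, or on its $O(T_s\log n)$ bound, even for commutative
operators.
\end{itemize}

\noindent\textbf{Overview of techniques.}
Our operator is essentially vector addition in which the values have random
names. A newly computed name is unpredictable. Hence a region of space-time that
uses $j$ new names before computing them must receive $\Omega(js)$ bits from the
outside. We apply this fact to regions chosen after the execution has ended.
The first region is the local past of the call that produced the output. We
repeatedly add the local past of the latest call whose answer the region
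borrowed, until all inputs are covered. The cloud bandwidth inside the region
limits how fast it can grow backwards in time. Its parts grow simultaneously at
many scales, and we show that this is no faster, up to a constant factor, than
growth in separate phases of one scale each. Our algorithm runs the best
sequence of such phases in the opposite direction.

\medskip\noindent\textbf{Paper organization.}
Sec.~\ref{sec-alg} defines the merging time and gives the algorithm.
Sec.~\ref{sec-lb} constructs the operator and proves a lower bound for arbitrary
topologies. Sec.~\ref{sec-tight} applies it to fat links and wheels, and
Sec.~\ref{sec-conc} lists open problems.

\subsection{Related Work}

The bounds of~\cite{AGP} are the best we know of for combining in the CWC model.
Later work on cloud-assisted computing has studied fault
tolerance~\cite{Byz}. For the related HYBRID model, Chang et al.~\cite{CHLS}
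give information dissemination algorithms that are near-optimal on every graph.
Their parameter resembles $Z_{\max}$, and they cluster the graph around a ruling
set~\cite{AGLP}. Lemma~\ref{lem-collect} uses the same standard clustering,
which by itself suffices for an $O(\lceil Z_{\max}\rceil\log n)$ bound.

Haeupler et al.~\cite{HHKP} schedule aggregation in a model where operands are
indivisible tokens by definition. Recent work on all-reduce~\cite{Yang,ZS}
studies throughput when operands can be cut into slices. The $\Omega(\log n)$
bound of Cook, Dwork and Reischuk~\cite{CDR} for exclusive-write shared memory
counts steps, and does not multiply them by the time to move an operand. For
massively parallel computation, Roughgarden, Vassilvitskii and Wang~\cite{RVW}
show that going beyond such fan-in bounds for a problem in $\mathsf P$ would
separate $\mathsf{NC}^1$ from $\mathsf P$.

The work closest to ours in method is that of Chung, Ho and Sun~\cite{CHS}, who
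prove round lower bounds for massively parallel computation with a random oracle
and a bounded number of queries. Their hard function is a sequential chain, and
its hardness rests on limited memory. Here memory is unlimited, and the function
is a commutative product that can be evaluated along any tree.

We borrow three tools from cryptography. Random names and their symbolic
simulation come from Shoup's generic group model~\cite{Shoup}. Extracting a
combinatorial object from an execution, and bounding it by a predictor with a
hint, is the method of ex post facto pebbling~\cite{DNW,DKW,AS}; Blocki, Ren and
Zhou~\cite{BRZ} apply it to memory bandwidth. Programs that depend on the
operator are handled by fixing part of the oracle~\cite{Unruh,CDG} and by a
moment argument~\cite{IK}. What is new here is the choice of space-time regions,
the analysis of their growth, and the matching algorithm.

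\section{Combining in Fat-Links Networks}\label{sec-alg}

\subsection{The Merging Time}

Suppose that $k$ nodes each enlist all nodes within distance $r$, and that these
nodes download for $r$ rounds. Whatever they download can be multiplied down to
$k$ operands. The merging time describes the best sequence of such steps. We
define it for any graph and weights, as the lower bound needs this generality.

\begin{definition}\label{def-merge}
Let $H$ be an undirected graph on $V$, and let $\beta$ assign a non-negative
integer weight to each node. Let $B_r(A)$ be the set of nodes within $r$ hops of
$A$ in $H$, and let $N(r)$ be the least size of a set $A$ with $B_r(A)=V$. For
integers $k\ge1$ and $r\ge0$, let
\[
g(k,r)=\frac rs\cdot\max_{|A|\le k}\beta(B_r(A)).
\]
The \textbf{capacity} $\kappa$ is given by $\kappa(0)=1$ and
\begin{equation}\label{eq-rec}
\kappa(t)=\max\Bigl\{\kappa(t-1),\
\max_{1\le r\le t}\lfloor g(\kappa(t-r),r)\rfloor\Bigr\}.
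\end{equation}
The \textbf{merging time} is
$\Lambda(H,\beta)=\min\{t\mid\kappa(t)\ge N(t)\}$.
\end{definition}

The functions $g$ and $\kappa$ are non-decreasing, and $N$ is non-increasing.
The definition also gives, for every integer $a\ge1$,
\begin{equation}\label{eq-props}
g(2k,r)\le2g(k,r),\qquad g(k,ar)\ge a\,g(k,r),\qquad
\kappa(t+r)\ge\lfloor g(k,r)\rfloor\ \text{ if }k\le\kappa(t).
\end{equation}

\begin{definition}
In a fat-links network, balls are taken in $G_p$, and $\Lambda=\Lambda(G_p,b)$.
The \textbf{upload time} $Z$ is the least integer $r\ge1$ such that
$r\cdot b(B_r(v))\ge s$ for all $v\in V$.
\end{definition}

Note that $1\le\Lambda\le n$ and $Z\le\max\{n,s\}$. Moreover,
$Z=\Theta(\lceil Z_{\max}\rceil)$.\footnote{In~\cite{AGP}, $k(v)$ is the least
$k$ with $(k+1)\,b(B_k(v))\ge s$, capped at the diameter of $G_p$, and
$Z_{\max}=\max_v\{k(v)+s/b(B_{k(v)}(v))\}$. The value
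$r=\lceil Z_{\max}\rceil$ satisfies our condition, so
$Z\le\lceil Z_{\max}\rceil$. Conversely, $k(v)\le Z$ and
$s/b(B_{k(v)}(v))\le Z+1$, so $Z_{\max}\le2Z+1$.}

\subsection{Implementation of \Comb}

\begin{theorem}\label{thm-ub}
In a fat-links network, \Comb{} with any commutative operator can be solved
deterministically in $O(Z+\Lambda)$ rounds with $n-1$ calls to the operator. The
schedule does not depend on the operator, and can be computed in time polynomial
in $n$ and $s$.
\end{theorem}

The algorithm has two kinds of steps. The first moves the inputs to the cloud,
and the second reduces the number of operands stored there. Operands in the
cloud are kept consecutively in one file.

\begin{lemma}[Collecting]\label{lem-collect}
Let $r\ge Z$, and let $A$ be a maximal set of nodes with pairwise distances
larger than $2r$. Then $|A|\le N(r)$, and in $O(r)$ rounds the nodes can write
$|A|$ operands whose product is $\bigotimes_vS_v$.
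\end{lemma}
\begin{proof}
A ball of radius $r$ contains at most one node of $A$, so $|A|\le N(r)$. Grow a
BFS forest from $A$. By maximality its depth is at most $2r$, and by the distance
condition the tree of $a\in A$ contains $B_r(a)$. Each tree multiplies its inputs
by convergecast and broadcasts the result to its nodes. They write disjoint parts
of the result in $r$ rounds, which is possible since $r\cdot b(B_r(a))\ge s$.
\end{proof}

\begin{lemma}[Merging]\label{lem-merge}
Let $A\ne\emptyset$, $r\ge1$ and $|A|\le k\le2r\cdot b(B_r(A))/s$. In $O(r)$
rounds, a file of $k$ operands can be replaced by a file of at most $|A|$
operands with the same product.
\end{lemma}
\begin{proof}
Partition $B_r(A)$ into BFS trees of depth at most $r$ rooted at $A$. Give tree
$F$ a quota of $\lfloor4r\cdot b(F)/s\rfloor$ operands. The quotas sum to at
least $2k-|A|\ge k$, so we can divide the file into runs of consecutive operands,
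one per tree and within its quota. Trees with empty runs stay idle.

In every other tree, cut the run into consecutive bit ranges and assign them to
the nodes in DFS preorder, with at most $4r\cdot b(v)$ bits for node $v$. The
ranges are read in $O(r)$ rounds. The bits held by a subtree form a single range,
which consists of whole operands and at most two fragments of operands. Its
\emph{summary} consists of the fragments and the product of the whole operands,
and has at most $3s$ bits. A node can compute the summary of its subtree from its
own range and the summaries of its children. Thus the root learns the product of
the run in $O(r)$ rounds, and broadcasts it. The quota is positive, so
$4r\cdot b(F)\ge s$, and in $4r$ more rounds the tree writes the product to its
own place in a new file.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-ub}]
The greedy algorithm for weighted maximum coverage attains at least a
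$1-1/e$ fraction of the optimum~\cite{NWF}. It therefore finds, in polynomial
time, a set $A(k,r)$ of at most $k$ nodes with
\[
\hat g(k,r):=2r\cdot b(B_r(A(k,r)))/s\ \ge\ g(k,r).
\]
Define $\hat\kappa$ by~\eqref{eq-rec} with $\hat g$ in place of $g$. By induction
and the monotonicity of $g$, we have $\hat\kappa\ge\kappa$. The schedule is given
in Alg.~\ref{alg-main}.

\begin{algorithm}[t]
\caption{\Comb{} in a fat-links network}\label{alg-main}
\begin{algorithmic}[1]
\STATE for each $r$, fix a maximal set $A_r$ with pairwise distances larger
than $2r$
\STATE let $t$ be the least integer with $t\ge Z$ and $|A_t|\le\hat\kappa(t)$
\STATE collect with radius $t$ and set $A_t$ (Lemma~\ref{lem-collect})
\WHILE{the file holds $k>1$ operands}
\STATE decrease $t$ to the least value with $k\le\hat\kappa(t)$
\STATE choose $1\le r\le t$ with $k\le\hat g(\hat\kappa(t-r),r)$
\STATE merge with radius $r$ and set $A(\hat\kappa(t-r),r)$
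(Lemma~\ref{lem-merge}); let $t:=t-r$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

For $t=\max\{Z,\Lambda\}$ we have
$|A_t|\le N(t)\le\kappa(t)\le\hat\kappa(t)$. So the initial $t$ is at most
$\max\{Z,\Lambda\}\le\max\{n,s\}$, and the schedule is computed in polynomial
time. The loop maintains $k\le\hat\kappa(t)$. After Step~5 we have $t\ge1$ and
$\hat\kappa(t-1)<k$. Hence the $r$ of Step~6 exists, and the set of Step~7 has at
most $\hat\kappa(t-r)<k$ nodes. Lemma~\ref{lem-merge} thus applies and restores
the invariant. Each iteration takes $O(r)$ rounds and decreases $t$ by at least
$r$, so the total is $O(Z+\Lambda)$. Each call reduces the number of operands by
one.
\end{proof}

\begin{corollary}\label{cor-log}
In a fat-links network, $\Lambda\le2Z\lceil\log(2N(Z))\rceil$. In particular,
\Comb{} with a commutative operator can be solved in $O(Z\log n)$ rounds.
\end{corollary}
\begin{proof}
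Let $A$ be the set of Lemma~\ref{lem-collect} for $r=Z$, so that
$N(2Z)\le|A|\le N(Z)$. The balls of radius $Z$ around its nodes are disjoint, and
each has cloud bandwidth at least $s/Z$. Therefore $g(k,2Z)\ge2k$ for $k\le|A|$,
and by induction $\kappa(2Zj)\ge\min\{2^j,|A|\}$. Take
$j=\lceil\log(2N(Z))\rceil\ge1$.
\end{proof}

\section{A Hard Commutative Operator}\label{sec-lb}

We now prove a lower bound for arbitrary topologies and bandwidths. It lets us
choose a set of local links whose bandwidth is ignored. The remaining local links
are charged as if they were cloud links.

\begin{theorem}\label{thm-lb}
There is a constant $s_0$ such that for every $s\ge s_0$ there is an associative
and commutative operator $\otimes_s$ on $\{0,1\}^s$, with a unit, for which the
following holds. Let $G$ be any network with $n\le2^{s/100}$, and let $H$ be any
spanning subgraph of $G_p$. Let $\beta(v)$ be $b(v)$ plus the total bandwidth of
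the local links at $v$ that are not in $H$. If a bounded algorithm solves
\Comb{} for $\otimes_s$ on $G$ in $T$ rounds, then
\[
T\ge\min\{q,\ \Lambda(H,\beta)/512\}.
\]
\end{theorem}

In Sec.~\ref{ssec-trace} we define traces, and show that a trace exists only if
$\Lambda(H,\beta)\le512T$. In Secs.~\ref{ssec-op} and~\ref{ssec-extract} we show
that, for a random operator, an execution is unlikely to succeed without yielding
a trace. In Sec.~\ref{ssec-fix} we fix one operator for all programs and
networks. Until then, $G$, $H$, a program and a time $T\le q$ are fixed.
Distances are measured in $H$. The notation $o(1)$ denotes a quantity that depends
only on $s$ and tends to $0$.

\subsection{Traces}\label{ssec-trace}

\begin{definition}
A \textbf{point} is a pair $(v,t)$ with $v\in V$ and $1\le t\le T$. Its
\textbf{cone} is
\[
C(v,t)=\{(u,t')\mid1\le t'\le t-\mathrm{dist}(u,v)\}.
\]
The \textbf{volume} of a set $R$ of points after round $t$ is
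$\vol(R,t)=\sum_{(u,t')\in R,\ t'>t}\beta(u)$. For a sequence of points
$p_1,p_2,\dots$ we write $R_j=C(p_1)\cup\dots\cup C(p_j)$ and $R_0=\emptyset$.
\end{definition}

In words, the cone of a point is the part of the execution that can affect it
through $H$. The volume of a union of cones bounds the number of bits that reach
it by all other links after round $t$.

\begin{definition}\label{def-trace}
A \textbf{trace} is a sequence of points $p_j=(v_j,t_j)$, $1\le j\le K$, with
$t_1\ge\dots\ge t_K$, such that
\begin{enumerate}
\item[(i)] $\vol(R_j,t_{j+1})\ge js/8$ for all $1\le j<K$, and
\item[(ii)] $(v,1)\in R_K$ for all $v\in V$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem-growth}
If a trace exists, then $\Lambda(H,\beta)\le512T$.
\end{lemma}
\begin{proof}
For $2^l\le K$, let $\alpha_l=T-t_{2^l}$ and
$\tau_l=\min\{t\mid\kappa(t)\ge2^l\}$. Both sequences are non-decreasing. We
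claim that $\tau_l\le256\alpha_l$. This holds for $l=0$, since $\tau_0=0$.
Suppose that it first fails at $l=h$, and let $d_l=256\alpha_h-\tau_l$. Then
\[
d_0\ge\dots\ge d_{h-1}\ge0>d_h,\qquad\text{and}\qquad
\alpha_h-\alpha_l\le d_l/256\quad\text{for }l<h.
\]

We group the indices below $h$ into blocks on which $d_l$ varies by a factor of at
most $2$. Let $l_0=h$ and $l_1=h-1$. For $i\ge1$, let $l_{i+1}$ be the largest
$l<l_i$ with $d_l>2d_{l_i}$, as long as one exists. Block $i\ge1$ consists of the
indices $l_{i+1}<l\le l_i$, and the last block extends down to $0$. Every index
$l$ in block $i$ has $d_l\le2d_{l_i}$. For every block, including the first, we
have $d_{l_{i-1}}<d_{l_i}/2$, which can be rewritten as
\begin{equation}\label{eq-block}
\tau_{l_i}+d_{l_i}/2<\tau_{l_{i-1}}.
\end{equation}

Assign each point $p_j$ with $j<2^h$ to the block that contains
$l=\lfloor\log j\rfloor$. Block $i$ receives fewer than $2^{l_i+1}$ points. Each of
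them satisfies $t_j-t_{2^h}\le\alpha_h-\alpha_l\le d_{l_i}/128$, and hence
$t_j-t_{2^h}\le\rho_i:=\lfloor d_{l_i}/128\rfloor$. After round $t_{2^h}$, their
cones span at most $\rho_i$ rounds, and contain only nodes within distance $\rho_i$
of the corresponding nodes $v_j$. So the union of these cones has volume at most
$s\cdot g(2^{l_i+1},\rho_i)$ after that round.

Since $64\rho_i\le d_{l_i}/2$, \eqref{eq-block} gives
$\kappa(\tau_{l_i}+64\rho_i)<2^{l_{i-1}}$. By~\eqref{eq-props}, it follows that
$g(2^{l_i},64\rho_i)<2^{l_{i-1}}$, and that
\[
g(2^{l_i+1},\rho_i)\le2g(2^{l_i},\rho_i)\le
\frac{g(2^{l_i},64\rho_i)}{32}<\frac{2^{l_{i-1}}}{32}.
\]
The indices $l_{i-1}$ are distinct and at most $h$. Summing over the blocks,
\[
\vol(R_{2^h-1},t_{2^h})<\frac{2^{h+1}s}{32}\le\frac{(2^h-1)s}{8},
\]
contrary to~(i). This proves the claim.

Next we show that $\kappa(512T)\ge K$. This is trivial for $K=1$. For $K\ge2$, the
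claim gives $k:=\kappa(256T)\ge2^{\lfloor\log K\rfloor}\ge2$. By~\eqref{eq-rec},
$k=\lfloor g(\kappa(t-r),r)\rfloor$ for some $1\le r\le t\le256T$. Then
$\kappa(t+r)\ge\lfloor g(\kappa(t-r),2r)\rfloor\ge2k\ge K$, as required. Finally,
(ii) implies that $K\ge N(T)\ge N(512T)$.
\end{proof}

\subsection{Addition With Random Names}\label{ssec-op}

Let $m=\lfloor s/8\rfloor$ and $\Gamma=\{1,\dots,2^m\}\times\F^m$, so that
$|\Gamma|\le2^{s/4}$. The first component of an element is its \emph{count}.
Elements are added componentwise, and the sum is undefined if its count would
exceed $2^m$. Reserve two $s$-bit strings, $\Unit$ and $\bot$.

\begin{definition}
Let $\sigma:\Gamma\to\{0,1\}^s\setminus\{\Unit,\bot\}$ be an injection. The strings
in its image are called \textbf{labels}. The operator $\otimes_\sigma$ has unit
$\Unit$, and satisfies
$\sigma(\gamma)\otimes_\sigma\sigma(\gamma')=\sigma(\gamma+\gamma')$ whenever the
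sum is defined. All remaining products are $\bot$.
\end{definition}

This operator is commutative. It is also associative: under either bracketing,
the product of three non-unit strings is the label of the sum if all three are
labels of total count at most $2^m$, and it is $\bot$ otherwise. The count of a
label is the count of its preimage. Counts will rule out circular derivations in
Lemma~\ref{lem-extract}.

\para{The experiment.}
A \emph{restriction} $\pi$ is a list of at most $10q^2$ strings. For each of them
it specifies a preimage, or states that the string is not a label. The labels in
the list are \emph{exposed}. Fix a restriction that is consistent with some
injection, and choose $\sigma$ uniformly among the injections consistent with it.
Independently, choose the random bits of the program and uniform vectors
$x_v\in\F^m$. Run the program for $T$ rounds with operator $\otimes_\sigma$ and
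inputs $S_v=\sigma(1,x_v)$. The execution \emph{succeeds} if its output is
$S^*=\sigma(n,\sum_vx_v)$. If it attempts more than $q$ calls, violates the model,
or enters a local computation that never ends, it stops there and fails.

We use the following fact. Condition on $\pi$ and on the values of $\sigma$ at any
adaptively chosen elements. The value at any remaining element is uniform over at
least $2^s-2-10q^2-|\Gamma|\ge2^{s-1}$ strings. Hence, for such an element $\gamma$
and any string $c$,
\begin{equation}\label{eq-guess}
\Pr[\sigma(\gamma)=c]\le2^{1-s}.
\end{equation}

A node can answer a call with argument $\Unit$ by itself, so we disregard such
calls. We regard $S_v$ as the answer to an \emph{input call}, without arguments,
that $v$ makes at the start of round~$1$. There are then at most $q+n\le2q$ calls,
with at most $2q$ arguments. The \emph{chronological order} sorts points by round
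and then by node name, and keeps the calls of each point in their own order. A
label is \emph{known} at a given moment if it is exposed or is the answer to an
earlier call of any node. If a label is not exposed and is the answer to some call,
its \emph{birthplace} is the point of the first such call. It is \emph{born} in the
round of that point.

\begin{definition}\label{def-regular}
An execution is \textbf{regular} if the following hold.
\begin{enumerate}
\item[(a)] Every label used as an argument, or as the output, is known at that
moment.
\item[(b)] There is a map $\phi$ into $\F^V$, defined on $S^*$ and on all labels
that are known at the end, with these properties: $\phi$ is zero on exposed labels;
$\phi(S_v)$ is the unit vector $e_v$; $\phi(S^*)=\sum_ve_v$; and
$\phi(c)=\phi(c')+\phi(c'')$ whenever a call on $c',c''$ returns a label $c$.
\end{enumerate}
\end{definition}

In words, no label is guessed, and each label comes from a well-defined combination
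of inputs.

\begin{lemma}\label{lem-regular}
The execution is regular with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Consider the \emph{guarded} experiment, in which a call is answered by $\bot$
whenever one of its arguments is not a known label. It agrees with the real
experiment until (a) is first violated, and it evaluates $\sigma$ only at elements
whose labels become known. At most $2q+1$ strings are used as arguments or as the
output. By~\eqref{eq-guess}, each one that is not known when it is used is a label
with probability at most $|\Gamma|2^{1-s}$. So, except with probability
$(2q+1)2^{1-3s/4}=o(1)$, (a) holds and the two experiments agree. It remains to
prove (b) for the guarded experiment.

A \emph{form} is an expression $(\nu,\,y+\sum_va_vX_v)$, where $\nu$ is a count,
$y\in\F^m$, $a\in\F^V$, and the $X_v$ are indeterminates. The \emph{symbolic}
experiment keeps a table that matches forms with strings. Initially it contains the
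exposed labels, with their preimages as forms. The input call of $v$ requests the
form $(1,X_v)$. A call with both arguments in the table requests the sum of their
forms, unless the count overflows. All other calls return $\bot$. At the end we
request $(n,\sum_vX_v)$. A requested form that is in the table is answered by its
string. A new form is entered with a string chosen uniformly among those that are
not reserved, not listed in $\pi$, and not in the table.

The symbolic experiment does not use $x=(x_v)$. If we substitute $x$ for $X$, it is
exactly the guarded experiment with $\sigma$ sampled on demand, until two distinct
forms in the table take the same value. Two distinct forms take the same value with
probability at most $2^{-m}$, and the table has at most $10q^2+2q+1\le13q^2$
entries. So this happens with probability at most $169q^42^{-m}=o(1)$. When it does
not happen, mapping each string to the vector $a$ of its form gives (b).
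\end{proof}

\subsection{From Executions to Traces}\label{ssec-extract}

\begin{definition}
Let $\mathbf p=(p_1,\dots,p_j)$ be a sequence of points. Its \textbf{list} consists
of the points of $R_1$, then those of $R_2\setminus R_1$, and so on up to
$R_j\setminus R_{j-1}$, with each part in chronological order. The calls made at
these points are listed accordingly. A label is \textbf{imported} by $\mathbf p$ if
it is not exposed, it occurs in a listed call, and it is an argument of the first
listed call in which it occurs.
\end{definition}

The list as a whole is not chronological, but it has two useful properties. First,
extending $\mathbf p$ only appends to the list, so an imported label stays imported
even after its birthplace is added. Second, if $(u,t)$ is listed, $t>1$, and $u'$ is
$u$ or an $H$-neighbor of $u$, then $(u',t-1)$ is listed earlier. This is because
every cone that contains $(u,t)$ contains $(u',t-1)$.

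\begin{lemma}\label{lem-import}
The following event has probability $o(1)$: the execution is successful and regular,
and there are $j\ge1$, a sequence $\mathbf p$ of $j$ points and a round $t$, such
that $\vol(R_j,t)<js/8$ and $\mathbf p$ imports at least $j$ labels born in round
$t$ or later.
\end{lemma}
\begin{proof}
Fix $x$ and the random bits of the program. Fix also $j$, $\mathbf p$ and $t$ with
$\vol(R_j,t)<js/8$. We describe a predictor that may evaluate $\sigma$, and that
receives a \emph{hint} with two parts.
\begin{itemize}
\item For each $(u,t')\in R_j$ with $t'>t$, the hint specifies what $u$ receives in
round $t'$ from the cloud and over local links outside $H$. There are at most
$4^{\vol(R_j,t)}\le2^{js/4}$ choices.
\item The hint specifies $j$ positions in $\{1,\dots,2q\}$, each with an element of
$\Gamma$. There are at most $(2q\cdot2^{s/4})^j$ choices.
\end{itemize}

In its first stage, the predictor simulates the whole system in rounds
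$1,\dots,t-1$. In its second stage, it simulates the points of $R_j$ that lie in
rounds $t$ and later, in list order. A point of round $t$ gets its state and all its
messages from the first stage. A later point gets its state and its messages over
$H$ from points that have already been simulated, and gets its other messages from
the hint.

To answer calls, the predictor keeps a table of labels and their preimages, which
initially holds the exposed labels. It answers the input call of $v$ by evaluating
$\sigma(1,x_v)$. It answers a call with both arguments in the table by evaluating
$\sigma$ at the sum of their preimages, if this sum is defined. These answers enter
the table. All other calls are answered by $\bot$.

The arguments of the second stage are numbered in the order in which they are met.
Suppose that the argument at a hinted position is $c$, and that the hint attaches
$\gamma$ to this position. If $\gamma$ is already in the table, the predictor gives
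up. Otherwise it \emph{predicts} that $\sigma(\gamma)=c$, and evaluates
$\sigma(\gamma)$ to check. It gives up if the prediction is wrong. If it is right,
the pair enters the table before the call is answered. By~\eqref{eq-guess}, for any
fixed hint, the probability of $j$ correct predictions is at most $2^{(1-s)j}$.

Now suppose that the event of the lemma occurs for $j$, $\mathbf p$ and $t$. Call a
label \emph{new} if it is born in round $t$ or later. By (a), new labels occur in no
call before round $t$. Take the hint that gives the true messages, and gives the
first positions and true preimages of the first $j$ new imported labels in list
order.

We claim, by induction on the calls, that with this hint the predictor reproduces the
real execution until it has made $j$ correct predictions. A call is answered
correctly provided that those of its arguments that are labels are in the table. In
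the first stage this follows from (a). In the second stage, let $c$ be a label that
appears as an argument. By (a), it is exposed or has a birthplace. If it is not new,
it is in the table by the end of the first stage. If it is new and has occurred
earlier in the second stage, it is in the table by induction. Otherwise this is its
first occurrence in the list, so it is imported and its position is hinted. It is not
yet in the table, which holds only exposed labels and labels that have already
occurred. So the predictor makes a correct prediction and enters $c$. The claim
follows.

We take a union bound over $j$, $t$, $\mathbf p$ and the hint. Since $n,T\le q$, the
probability of the event is at most
\[
\sum_{j\ge1}T\,(nT)^j\,\bigl(2q\cdot2^{s/2}\bigr)^j\,2^{(1-s)j}
\ \le\ \sum_{j\ge1}\bigl(4q^42^{-s/2}\bigr)^j\ =\ o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-extract}
If some execution is successful and regular, and the event of Lemma~\ref{lem-import}
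does not occur in it, then a trace exists.
\end{lemma}
\begin{proof}
The output $S^*$ is not exposed, because $\phi(S^*)\ne0$. By (a) it has a birthplace,
which we take as $p_1$. Given $p_1,\dots,p_j$, call a label \emph{pending} if it is
imported by this sequence and its birthplace is outside $R_j$. (Every imported label
has a birthplace, by (a).) If no label is pending, stop with $K=j$. Otherwise let
$c_j$ be a pending label born in the latest possible round, and let $p_{j+1}$ be its
birthplace. The sets $R_j$ grow strictly, so the process ends.

We first check that $t_{j+1}\le t_j$. If the first listed occurrence of $c_j$ is in
$R_j\setminus R_{j-1}\subseteq C(p_j)$, then $c_j$ is born no later than round $t_j$,
by (a). Otherwise $c_j$ was already pending when $c_{j-1}$ was chosen, and the
inequality follows from that choice.

The labels $c_1,\dots,c_j$ have distinct birthplaces. All of them are imported by
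$(p_1,\dots,p_j)$, and all are born in round $t_{j+1}$ or later. Since the event of
Lemma~\ref{lem-import} does not occur, $\vol(R_j,t_{j+1})\ge js/8$. This is (i).

For (ii), let $U=\{v\mid(v,1)\in R_K\}$. We show that $\phi(c)$ is supported on $U$
for every label $c$ that occurs in a call of $R_K$, by induction on the count of $c$.
If $c$ is exposed, then $\phi(c)=0$. Otherwise $c$ is the answer to some call of
$R_K$. Indeed, if $c$ is not imported, it is the answer to the first listed call in
which it occurs. If it is imported, its birthplace is in $R_K$, since no label is
pending. If this call is the input call of $v$, then $v\in U$ and $\phi(c)=e_v$.
Otherwise its two arguments are labels of smaller count that occur in $R_K$, and we
apply (b) and the induction hypothesis. Taking $c=S^*$ gives $U=V$.
\end{proof}

\subsection{One Operator for All Programs and Networks}\label{ssec-fix}

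\begin{proof}[Proof of Theorem~\ref{thm-lb}]
A \emph{candidate} consists of a program of at most $q$ bits, a network $G$ with
$n\le2^{s/100}$, a subgraph $H$, and a time $T\le q$ with $512T<\Lambda(H,\beta)$. The
triple $(G,H,T)$ can be described by $O(n^2s)$ bits, which is less than $q$ for large
$s$. So there are at most $2^{2q+1}$ candidates.

Fix a candidate. By Lemma~\ref{lem-growth} it has no trace. By
Lemmas~\ref{lem-regular}, \ref{lem-import} and~\ref{lem-extract}, its success
probability under \emph{every} restriction is $o(1)$, and hence at most $1/8$ for
$s\ge s_0$.

Let $f(\sigma)$ be its success probability for a fixed injection $\sigma$, taken over
$x$ and the random bits. Choose $\sigma$ uniformly among all injections, and run the
candidate $2q$ times with this $\sigma$, each time with fresh $x$ and fresh random
bits. After each run, reveal its $x$ and its random bits. Reveal also, for each of its
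inputs, arguments, answers and its output, the preimage or the fact that there is none.
This concerns at most $n+3q+1\le5q$ strings per run.

With the same $x$ and random bits, every injection that agrees with the revealed data
produces the same run and the same verdict on success. So, conditioned on everything
revealed before a run, $\sigma$ is uniform subject to a restriction of at most $10q^2$
strings. That run therefore succeeds with conditional probability at most $1/8$.
Consequently $\mathbb E[f(\sigma)^{2q}]\le8^{-2q}$, and by Markov's inequality
\[
\Pr[f(\sigma)\ge1/2]\le2^{2q}\cdot8^{-2q}=2^{-4q}.
\]
As $2^{2q+1}\cdot2^{-4q}<1$, some $\sigma$ has $f(\sigma)<1/2$ for all candidates. Let
$\otimes_s=\otimes_\sigma$. A bounded algorithm that violates the theorem would be a
candidate with $f(\sigma)\ge1/2$.
\end{proof}

\section{Tight Bounds for Fat Links and Uniform Wheels}\label{sec-tight}

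We first show that Theorem~\ref{thm-ub} is optimal, among bounded algorithms, on each
network.

\begin{theorem}\label{thm-fat}
Let $s\ge s_0$. On every fat-links network with $n\le2^{s/100}$, the optimal running
time of a bounded algorithm for \Comb{} with operator $\otimes_s$ is
$\Theta(Z+\Lambda)$. The implied constants are absolute.
\end{theorem}
\begin{proof}
Alg.~\ref{alg-main} makes $n-1$ calls, and its program needs only a description of the
network. So it is bounded, and gives the upper bound. Theorem~\ref{thm-lb} with $H=G_p$
gives $T\ge\Lambda/512$, since $\beta=b$ and $\Lambda\le n\le q$.

The bound $T=\Omega(Z)$ is the argument of~\cite[Theorem 3.17]{AGP}, which we recall in
order to cover randomization. Let $a\ge1$ be an integer constant such that a request on
a link of bandwidth $w$ is described by $aw$ bits. If $2aT<Z$, then some node $v$ has
$2aT\cdot b(B_{2aT}(v))<s$, and hence $aT\cdot b(B_T(v))<s/2$. Give $v$ a uniformly
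random input, give $\Unit$ to all other nodes, and fix the random bits. By induction on
$t\le T$, the requests made by nodes of $B_T(v)$ determine the contents of the cloud
after round $t$, and the state in round $t$ of every node at distance at least $t$ from
$v$. So at most $2^{s/2}$ outputs are possible, and the success probability is at most
$2^{-s/2}<1/2$.
\end{proof}

We turn to uniform wheels, whose links need not be fat. Let $z=\sqrt{s/b_c}$. In the
parameter range of the next theorem,
$Z_{\max}=\Theta(s/b_\ell+\min\{z,b_\ell/b_c\})$ \cite[Cor.~4.5]{AGP}. This equals
$\Theta(s/b_\ell+z)$, because $b_\ell/b_c<z$ implies $s/b_\ell>z$.

\begin{theorem}\label{thm-wheel}
Let $s\ge s_0$. Consider a uniform wheel with $1\le b_c\le\min\{b_\ell,s\}$ and
$\max\{3,s/b_c\}\le n\le2^{s/100}$. Every bounded algorithm for \Comb{} with operator
$\otimes_s$ requires
\[
\Omega\left(\Bigl(\frac s{b_\ell}+\sqrt{\frac s{b_c}}\,\Bigr)\log n\right)
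=\Omega(Z_{\max}\log n)
\]
rounds. This matches the $O(Z_{\max}\log n)$ bound of~\cite[Theorem 4.6]{AGP}.
\end{theorem}
\begin{proof}
We use the inequality $u\le2^u$ and the following consequence of~\eqref{eq-rec}: if
$\lambda>0$ and $g(k,r)\le k2^{\lambda r}$ for all $k$ and $r$, then
$\kappa(t)\le2^{\lambda t}$. We apply Theorem~\ref{thm-lb} with two choices of $H$.

First let $H$ have no edges. Then $\beta(v)=b_c+2b_\ell\le3b_\ell$, so
$g(k,r)\le3krb_\ell/s\le k2^{3rb_\ell/s}$. Also $N(t)=n$ for all $t$. Hence
$\Lambda(H,\beta)\ge\frac s{3b_\ell}\log n$.

Next let $H$ be the ring. Then $\beta(v)=b_c$, and
\[
g(k,r)\le kr(2r+1)/z^2\le k(2r/z)^2\le k2^{4r/z}.
\]
For $t=\Lambda(H,\beta)\ge1$ we have $\kappa(t)\ge N(t)\ge n/(3t)$. Therefore
$n/z\le(3t/z)\,2^{4t/z}\le2^{7t/z}$, that is,
\begin{equation}\label{eq-ring}
\Lambda(H,\beta)\ge\frac z7\log\frac nz.
\end{equation}
Since $z\le\sqrt n$, this is at least $\frac z{14}\log n$.

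The quantities $\frac s{3b_\ell}\log n$ and $\frac z{14}\log n$ are both at most
$s^2\le q$. So by Theorem~\ref{thm-lb}, $512T$ is at least each of them.
\end{proof}

\begin{corollary}
For bounded algorithms, neither the $O(T_s\log n)$ bound of~\cite[Theorem 3.1]{AGP} nor
the $O(Z\log n)$ bound of Cor.~\ref{cor-log} can be improved by more than a constant
factor in the worst case, even for commutative operators.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm-wheel}. If $b_\ell=b_c$, then $T_s=O(s/b_c)$, since each node can
use its own cloud link, and the lower bound is $\Omega((s/b_c)\log n)$. If $b_\ell=s$,
then the wheel has fat links and $Z=\Theta(z)$, and the lower bound is
$\Omega(z\log n)$.
\end{proof}

\para{Remark: $Z$ and $n$ do not determine the complexity.}
On the wheel of the introduction, $Z+\Lambda=\Theta(n^{1/4}\log n)$. Now widen a single
cloud link to bandwidth $ns$. This leaves $Z$ unchanged. But $\kappa(1)\ge n$, so
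$\Lambda=1$, and the complexity drops to $\Theta(n^{1/4})$. Intermediate ratios occur as
well: by~\eqref{eq-ring} and Cor.~\ref{cor-log}, a uniform wheel with fat links and
$1\le z\le n/2$ has $Z+\Lambda=\Theta(z\log(n/z))$.

\para{Remark: the role of boundedness.}
A program of $O(s2^{s/4})$ bits can contain the whole table of $\sigma$. The nodes can
then decode their inputs, add the decoded values digit by digit with the pipelined
algorithm of~\cite[Theorem 4.11]{AGP}, and have one node encode the result. On the wheel
of the introduction this takes $O(n^{1/4})$ rounds. So for our operator, the constant
$1/40$ in Definition~\ref{def-bounded} cannot be raised above $1/4$.

\section{Conclusion and Open Problems}\label{sec-conc}

For bounded algorithms and sufficiently long operands, we have found the time needed to
combine the hardest commutative operator on every fat-links network, up to a constant
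factor. Under the same restrictions, the logarithmic factor in the wheel algorithm
of~\cite{AGP} is necessary.

The main remaining question is whether some operator requires $\Omega(Z_{\max}\log n)$
rounds on wheels with large $Z_{\max}$ when programs are \emph{unbounded}. Random names
are then useless, and the hardness must come from the algebraic structure of the operator.

Our operator is also not \emph{explicit}. We do not know the exact complexity of matrix
multiplication or function composition on the wheel.

Finally, Theorem~\ref{thm-lb} holds for \emph{arbitrary bandwidths}, but we have matched it
only for fat links and uniform wheels. Is there a parameter like $\Lambda$ that is tight on
every wheel, or on every symmetric network?

\end{document}
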